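# Sharp Worst-Case Ranks for the Canonical Polyadic Decomposition of Coulomb Integral Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how the worst-case error of the canonical polyadic decomposition (CPD) of the three-center Coulomb tensor depends on the rank. Consider $n$ real orthonormal orbitals in $H^{1/2}(\mathbb R^3)$, and measure the auxiliary index in the Coulomb metric. Let $\kappa=\sum_p\langle\phi_p,|\nabla|\phi_p\rangle$, which is $O(n)$ when the kinetic energy per orbital is bounded. We prove that rank $R$ suffices for a squared Frobenius error $O(\kappa n/R)$. For $R\ge n$, it also suffices for an operator-norm error $O\big(\kappa(n/R+n^{8/3}/R^2)\big)$ in the many-electron Hamiltonian built from the robust form of the CPD. Both bounds are sharp for $n\le R\le cn^2$.

Thus, when $\kappa=O(n)$, a fixed small error per orbital requires worst-case rank $\Theta(n)$ for the squared Frobenius error and $\Theta(n^{4/3})$ for the robust Hamiltonian. The $n^{4/3}$ lower bound, which uses delocalized orbitals, also holds for tensor hypercontraction with any core and any one-body correction.

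For Gaussian bases of bounded angular momentum we also give a randomized polynomial-time algorithm that reads $O(k\log k)$ fibers and returns a CPD of rank $2k$. If $k$ is at least the number of atoms, its error is within a polylogarithmic factor of the best rank-$k$ matrix approximation of the tensor in a complete auxiliary basis, plus a prescribed tolerance.

## I. Introduction

Electronic structure calculations are dominated by tensors of Coulomb integrals. For $n$ orbitals and $I_{\rm aux}=O(n)$ auxiliary functions, the three-center tensor $\mathcal B$ has $O(n^3)$ entries. A canonical polyadic decomposition (CPD) of rank $R$ stores it in $O(nR)$ numbers. It also yields the tensor hypercontraction (THC) [2] and robust CP [3] approximations of the electron repulsion. The cost estimates of these methods, and of quantum algorithms built on them [4], depend on $R$ growing about linearly with $n$.

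Recently, Fakih, Grigori and Pierce [1] accelerated alternating least squares (ALS) for the CPD by selecting fibers once, from a pivoted QR factorization of the target tensor. They relate this selection to volume sampling. Their physical application is $\mathcal B$, for which the customary assumption is $I_{\rm aux}\le R\le5I_{\rm aux}$.

This application raises three questions. First, is a linear rank sufficient for general orbitals? Second, ALS minimizes a Frobenius error, whereas the object of interest is the Hamiltonian. Do the two require the same rank? Finally, can columns of the target reveal a nearly optimal Khatri–Rao product (KRP) when $R$ exceeds the mode dimensions? The identification of leverage scores in [1] is exact only below that threshold. The polynomial-time algorithm of [5] for general tensors competes with rank $k$ by using rank of order $k^2$, which gives no compression when $k\ge n$.

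Earlier work treats the first question for particular orbitals. Polynomial bases admit exact hypercontraction [6]. Lu and Ying [7] introduced interpolative separable density fitting (ISDF), in which the factors are orbital values at selected points. Lu, Sogge and Steinerberger [8] proved that products of the first $n$ eigenfunctions of a fixed smooth elliptic operator have numerical dimension $O(n^{1+\delta})$, and gave entrywise $H^{-1}$ bounds. Zhu et al. [9] showed that a grid resolving the orbitals resolves their products after a constant-factor refinement. In the other direction, Oszmian and Lesiuk [10] derived a nearly quadratic lower bound for the four-way CPD, which is a different format from ours.

To address these questions, we prove the following results. The notation is defined in Section II.

1. **Frobenius error.** For any normalized orbitals in $H^{1/2}$, rank $R$ gives squared error at most $C\kappa n/R$ (Theorem IV.5). This is sharp for $n\le R\le n^2/7$ (Proposition V.1).
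2. **Hamiltonian error.** For any orthonormal orbitals in $H^{1/2}$ and $R\ge n$, some robust CPD of rank $R$ approximates the electron repulsion on the whole Fock space to within
$$C\kappa\left(\frac nR+\frac{n^{8/3}}{R^2}\right)\tag{1}$$
(Theorem IV.7). This is sharp for $n\le R\le cn^2$. No THC of rank $R$ avoids the second term in the worst case (Theorem V.3).
3. **Comparison with the optimum.** For piecewise polynomial and Gaussian orbitals, volume sampling at rank $2k$ competes with the best rank-$k$ *matrix* approximation of the complete tensor (Theorem IV.9 and Corollary IV.10). The loss depends on the resolution of the basis. For Gaussians of bounded angular momentum, with $k$ at least the number of atoms, it is polylogarithmic, up to an additive tolerance.

The form of our factors is that of ISDF [7]. The volume sampling estimate is due to Belhadji, Bardenet and Chainais [11], building on Guruswami and Sinop [12]. We transfer it to the Coulomb metric using the Cwikel–Lieb–Rozenblum inequality, and then to the Fock space by a comparison with Slater determinants.

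## II. Preliminaries

Matrices are denoted by bold capital letters. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for their spectral, Frobenius and nuclear norms, and identify $\mathbb R^{n^2}$ with the $n\times n$ matrices. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

### A. Coulomb Tensors and the CPD

Let $\phi_1,\dots,\phi_n\in L^2\cap L^{12/5}(\mathbb R^3)$ be real, and set
$$\mathbf u=(\phi_1,\dots,\phi_n)^T,\qquad \rho=|\mathbf u|^2,\qquad \Phi=\mathbf u\otimes\mathbf u .$$
For orbitals in $H^{1/2}$, define
$$\kappa=\sum_p\langle\phi_p,(-\Delta)^{1/2}\phi_p\rangle .$$
If the orbitals are normalized in $L^2$, then $\int\rho=n$ and $\kappa\le\sum_p\|\nabla\phi_p\|_{L^2}$.

The Coulomb inner product is $(f|g)=\iint f(x)g(y)|x-y|^{-1}dx\,dy$, with norm $\|f\|_{\rm C}$. The Hardy–Littlewood–Sobolev inequality and the Fourier representation of this norm give
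$$\sum_i\|f_i\|_{\rm C}^2\le C\|\mathbf f\|_{L^{6/5}}^2,\qquad \Big|\int fv\Big|\le\frac{\|f\|_{\rm C}\|\nabla v\|_{L^2}}{\sqrt{4\pi}},\tag{2}$$
for vector-valued $\mathbf f=(f_i)$ and compactly supported Lipschitz $v$.

Given Coulomb-orthonormal auxiliary functions $\psi_X$, the three-center tensor has entries $B_{pqX}=(\phi_p\phi_q|\psi_X)$. We denote by $\mathbf B$ its matricization with rows $(p,q)$, so that each row is a mode-3 fiber.

We take the auxiliary basis to be *complete*, meaning that its span contains every product $\phi_p\phi_q$. Then $\mathbf G=\mathbf B\mathbf B^T$ is the matrix of exact electron repulsion integrals. Any other Coulomb-orthonormal auxiliary family gives a matrix $\mathbf B\mathbf C$ with $\|\mathbf C\|_2\le1$, so our error bounds apply to it as well.

A symmetric CPD of rank at most $R$ has the form
$$\tilde{\mathbf B}=\mathbf W\mathbf Z^T,\qquad \mathbf W=\mathbf F\odot\mathbf F,\qquad \mathbf F\in\mathbb R^{n\times R}.$$
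Its error is $\mathbf E=\mathbf B-\tilde{\mathbf B}$, and each column $\mathbf E_X$ is a symmetric matrix. For fixed $\mathbf W$, the least squares choice of $\mathbf Z$ gives $\mathbf E=(\mathbf I-\mathbf P)\mathbf B$, where $\mathbf P$ is the orthogonal projector onto the range of $\mathbf W$. We also write
$$\delta_k=\min_{\operatorname{rank}\mathbf X\le k}\|\mathbf B-\mathbf X\|_F .$$
This is a lower bound on the error of every rank-$k$ CPD of $\mathbf B$, and of every density fit with $k$ auxiliary functions.

### B. Two-Electron Operators

For orthonormal orbitals, let $c_{p\sigma}$, $\sigma\in\{\uparrow,\downarrow\}$, be the annihilation operators on their fermionic Fock space. Define
$$\widehat{\mathbf M}=\sum_{p,q,\sigma}M_{pq}c_{p\sigma}^\dagger c_{q\sigma},\qquad V(\mathbf G)=\frac12\sum_{p,q,r,s,\sigma,\sigma'}G_{pq,rs}\,c^\dagger_{p\sigma}c^\dagger_{r\sigma'}c_{s\sigma'}c_{q\sigma}.$$
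THC replaces $\mathbf G$ by $\mathbf W\mathbf T\mathbf W^T$ for a symmetric core $\mathbf T$. The robust approximation [3] replaces it by
$$\mathbf G_{\rm rob}=\mathbf B\tilde{\mathbf B}^T+\tilde{\mathbf B}\mathbf B^T-\tilde{\mathbf B}\tilde{\mathbf B}^T=\mathbf G-\mathbf E\mathbf E^T.$$
The anticommutation relations give
$$V(\mathbf G)-V(\mathbf G_{\rm rob})=\frac12\sum_X\Big[(\widehat{\mathbf E}_X)^2-\widehat{\mathbf E_X^2}\Big].\tag{3}$$

### C. Results from the Literature

**Theorem II.1** (Cwikel–Lieb–Rozenblum, with Lieb's constant [13, 14]). *For $0\le w\in L^{3/2}(\mathbb R^3)$, the operator $-\Delta-w$ has at most $0.116\int w^{3/2}$ negative eigenvalues.*

Let $\mathbf K$ be the compact positive operator on $L^2(\mathbb R^3)$ with kernel $\sqrt{w(x)w(y)}/|x-y|$. By the Birman–Schwinger principle, its eigenvalues in decreasing order satisfy
$$\mu_j\le4\pi(0.116/j)^{2/3}\|w\|_{L^{3/2}}\le3\|w\|_{L^{3/2}}\,j^{-2/3}.\tag{4}$$

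**Theorem II.2** (Cohen, Nelson and Woodruff [15]). *If $\|\mathbf X\|_2\le1$ and $\|\mathbf X\|_F^2\le r$ with $r\ge1$, there is a nonnegative diagonal matrix $\mathbf D$ with $O(r)$ nonzero entries such that $\|\mathbf X\mathbf D\mathbf X^T-\mathbf X\mathbf X^T\|_2\le1/2$.*

**Theorem II.3** (Warren's bound, in the form given in [16]). *A list of $D$ real polynomials of degree at most three in $t\le D$ variables takes at most $(24eD/t)^t$ sign patterns in $\{-,0,+\}^D$.*

We also use the fractional Sobolev inequalities [17]. For every cube $Q$, with $\bar{\mathbf u}_Q$ the mean of $\mathbf u$ on $Q$,
$$\|\mathbf u\|_{L^3}^2\le C\kappa,\qquad\|\mathbf u-\bar{\mathbf u}_Q\|^2_{L^3(Q)}\le C\iint_{Q\times Q}\frac{|\mathbf u(x)-\mathbf u(y)|^2}{|x-y|^4}\,dx\,dy.\tag{5}$$
The constants are independent of $Q$ by scaling, and of $n$ by Minkowski's inequality. The same double integral over $\mathbb R^3\times\mathbb R^3$ is a constant multiple of $\kappa$.

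## III. CP Volume Sampling Method

### A. Columns from the Target

If the auxiliary index of $\mathbf B$ is replaced by a point $x$, the columns become $\Phi(x)=\mathbf u(x)\otimes\mathbf u(x)$. Any selection of these columns is a KRP, and the selection can be much larger than $n$. The difficulty is that column selection controls a weighted $L^2$ error, while the Coulomb metric is nonlocal. A suitable weight connects the two.

Call $w\in L^{3/2}$ *admissible* if $w\ge0$, $w>0$ almost everywhere on $\{\rho>0\}$, and $\int\rho^2/w<\infty$. Quotients are set to zero where $\rho=0$. Define $\mathbf A:L^2(\mathbb R^3)\to\mathbb R^{n^2}$ by $\mathbf Af=\int w^{-1/2}\Phi f$. Then
$$\mathbf\Sigma:=\mathbf A\mathbf A^*=\int\frac{\Phi\Phi^T}{w},\qquad\mathbf G=\mathbf A\mathbf K\mathbf A^*.\tag{6}$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbf\Sigma$, and put
$$\tau_k=\sum_{j>k}\sigma_j=\min_{\dim U\le k}\int\frac{\operatorname{dist}(\Phi(x),U)^2}{w(x)}\,dx.\tag{7}$$

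Let $\nu$ be any positive measure with $\int\Phi\Phi^Td\nu=\mathbf\Sigma$. One choice is $dx/w$. A finitely supported choice always exists by Tchakaloff's theorem [18].

> **Algorithm 1.**
> **Input:** orbitals $\mathbf u$, measure $\nu$, rank $R$, access to fibers of the target.
>
> 1. Replace $R$ by $\min(R,\operatorname{rank}\mathbf\Sigma)$.
> 2. Draw $(x_1,\dots,x_R)$ with density proportional to $\det\big[(\mathbf u(x_i)^T\mathbf u(x_j))^2\big]_{i,j}$ with respect to $\nu^{\otimes R}$.
> 3. Set $\mathbf F=[\mathbf u(x_1),\dots,\mathbf u(x_R)]$ and $\mathbf W=\mathbf F\odot\mathbf F$.
> 4. Sample $O(R\log(2R))$ rows by the leverage scores of $\mathbf W$. Evaluate those fibers and solve the rescaled least squares problem for $\mathbf Z$.
>
> **Output:** the CPD $[\![\mathbf F,\mathbf F,\mathbf Z]\!]$.

### B. Computational Complexity

If $\nu$ has $t$ atoms, the Gram matrix needed in step 2 is formed in $O(nt^2)$ operations, and volume sampling takes polynomial time [19]. The measures in Section IV.D are explicit and have polynomially many atoms. For arbitrary $H^{1/2}$ orbitals we claim error bounds only.

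With probability at least $0.9$, step 4 has squared error at most $2\|(\mathbf I-\mathbf P)\mathbf B\|_F^2$ [20]. By Markov's inequality, with probability at least $0.8$ the output satisfies
$$\|\mathbf E\|_F^2\le20\,\mathbb E\|(\mathbf I-\mathbf P)\mathbf B\|_F^2 .$$
It therefore suffices to bound this expectation. The algorithm does not form the full tensor and performs no ALS sweeps.

## IV. Theoretical Guarantees

### A. Volume Sampling in the Coulomb Metric

The first lemma is a form of the results in [11, 12]. We include the short proof.

**Lemma IV.1.** *Let $0\le k<R\le\operatorname{rank}\mathbf\Sigma$ and $\lambda=\tau_k/(R-k)$. Then*
$$\mathbb E(\mathbf I-\mathbf P)\preceq\lambda(\mathbf\Sigma+\lambda\mathbf I)^{-1}.$$

*Proof.* Let $e_R$ be the $R$th elementary symmetric polynomial, and let $\sigma_{-i}$ be the list of eigenvalues with $\sigma_i$ removed. The Cauchy–Binet formula gives
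$$\int\det(\mathbf W^T\mathbf W)\,d\nu^{\otimes R}=R!\,e_R(\sigma).$$
For a vector $\mathbf y$, the Gram determinant of $[\mathbf W,\mathbf y]$ is $\det(\mathbf W^T\mathbf W)|(\mathbf I-\mathbf P)\mathbf y|^2$. Apply Cauchy–Binet with $R+1$ columns to $\mathbf\Sigma+t\mathbf y\mathbf y^T$ and take the coefficient of $t$. In an eigenbasis of $\mathbf\Sigma$, this gives
$$\mathbb E|(\mathbf I-\mathbf P)\mathbf y|^2=\sum_iy_i^2\,\frac{e_R(\sigma_{-i})}{e_R(\sigma)}.$$

Every set of $R$ indices contains at least $R-k$ indices greater than $k$. Hence $(R-k)e_R(\sigma_{-i})\le\tau_ke_{R-1}(\sigma_{-i})$, and
$$e_R(\sigma)=e_R(\sigma_{-i})+\sigma_ie_{R-1}(\sigma_{-i})\ge(1+\sigma_i/\lambda)\,e_R(\sigma_{-i}).\qquad\square$$

**Lemma IV.2.** *Let $\mathbf Q\succeq0$ satisfy $\|\mathbf A^*\mathbf Q\mathbf A\|_2\le\lambda$ and $\operatorname{tr}(\mathbf Q\mathbf\Sigma)\le\lambda r$ for an integer $r\ge1$. Then*
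$$\operatorname{tr}(\mathbf Q\mathbf G)\le9\lambda\|w\|_{L^{3/2}}\,r^{1/3}.$$

*Proof.* By (6), $\operatorname{tr}(\mathbf Q\mathbf G)=\operatorname{tr}(\mathbf A^*\mathbf Q\mathbf A\,\mathbf K)$. In an eigenbasis of $\mathbf K$, the diagonal entries of $\mathbf A^*\mathbf Q\mathbf A$ lie in $[0,\lambda]$ and sum to at most $\lambda r$. The trace is therefore at most $\lambda\sum_{j\le r}\mu_j$. Now use (4) and $\sum_{j\le r}j^{-2/3}\le3r^{1/3}$. $\square$

**Theorem IV.3.** *For every admissible $w$ and all $0\le k<R$, the points of Algorithm 1 satisfy*
$$\mathbb E\|(\mathbf I-\mathbf P)\mathbf B\|_F^2\le\frac{9R^{1/3}}{R-k}\,\|w\|_{L^{3/2}}\,\tau_k .$$

*Proof.* If $R>\operatorname{rank}\mathbf\Sigma$, the selected columns span the range of $\mathbf\Sigma$ and the error is zero. Otherwise let $\lambda$ be as in Lemma IV.1 and $\mathbf Q=\lambda(\mathbf\Sigma+\lambda\mathbf I)^{-1}$. The expected error is at most $\operatorname{tr}(\mathbf Q\mathbf G)$.

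The nonzero eigenvalues of $\mathbf A^*\mathbf Q\mathbf A$ are $\lambda\sigma_j/(\lambda+\sigma_j)\le\min(\lambda,\sigma_j)$. Their sum is at most $k\lambda+\tau_k=R\lambda$, so Lemma IV.2 applies with $r=R$. $\square$

### B. Linear Rank for the Frobenius Error

In this subsection and the next, the orbitals are normalized and lie in $H^{1/2}$, and we take $w=\rho^{2/3}$. Thus $\|w\|_{L^{3/2}}=n^{2/3}$. The covering below follows Rozenblum's proof of Theorem II.1; see [14].

**Lemma IV.4.** *This weight is admissible, and $\tau_k\le C\kappa\,(n/(k+1))^{1/3}$ for all $k\ge0$.*

*Proof.* Hölder's inequality and (5) give
$$\tau_0=\int\rho^{4/3}\le n^{1/3}\|\mathbf u\|^2_{L^3}\le Cn^{1/3}\kappa.$$
Let $C_0$ be the overlap constant in the Besicovitch covering theorem for cubes in $\mathbb R^3$. The last bound proves admissibility and settles $k\le C_0$.

For $k>C_0$, put $\theta=C_0n/k<n$. Every point is the center of a cube $Q$ with $\int_Q\rho=\theta$. For any $t>0$, a subfamily of these cubes covers the ball $\{|x|\le t\}$ with overlap at most $C_0$. It has at most $C_0n/\theta=k$ members. Let $U$ be the span of the vectors $\bar{\mathbf u}_Q\otimes\bar{\mathbf u}_Q$ over this subfamily.

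For $x\in Q$, let $\vartheta$ be the angle between $\mathbf u(x)$ and $\bar{\mathbf u}_Q$. Then
$$\operatorname{dist}(\Phi(x),U)^2\le\rho^2(1-\cos^4\vartheta)\le2\rho^2\sin^2\vartheta\le2\rho\,|\mathbf u-\bar{\mathbf u}_Q|^2 .$$
The final bound also holds if either vector vanishes. By Hölder's inequality, the contribution of $Q$ to (7) is at most
$$2\int_Q\rho^{1/3}|\mathbf u-\bar{\mathbf u}_Q|^2\le2\theta^{1/3}\|\mathbf u-\bar{\mathbf u}_Q\|_{L^3(Q)}^2 .$$
Summing with (5) and the overlap bound gives $\tau_k\le C\theta^{1/3}\kappa+\int_{|x|>t}\rho^{4/3}$. Let $t\to\infty$. $\square$

**Theorem IV.5.** *For normalized real orbitals in $H^{1/2}(\mathbb R^3)$ and every $R\ge1$, Algorithm 1 with $w=\rho^{2/3}$ gives*
$$\mathbb E\|(\mathbf I-\mathbf P)\mathbf B\|_F^2\le C\kappa n/R .$$
*In particular, some symmetric CPD of rank at most $R$ satisfies this bound.*

*Proof.* Use Theorem IV.3 and Lemma IV.4 with $k=\lfloor R/2\rfloor$. $\square$

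Orthogonality is not needed here. Suppose, for example, that the orbitals are translates, rotations and normalized dilates of finitely many $H^{1/2}$ shapes. The ratio $\langle\phi,|\nabla|\phi\rangle/(\phi^2|\phi^2)$ is invariant under these operations. Hence $\kappa\le\Lambda\|\mathbf B\|_F^2$, where $\Lambda$ depends only on the shapes. The best relative error for the complete tensor is then at most $\sqrt{C\Lambda n/R}$, for every geometry and every choice of scales.

### C. The Many-Electron Hamiltonian

Bounding each term of (3) separately gives $Cn\|\mathbf E\|_F^2$. The next lemma shows that the factor $n$ need only multiply the spectral norm. Its proof uses the Hubbard–Stratonovich averaging familiar from auxiliary-field Monte Carlo.

**Lemma IV.6.** *Let $\mathbf E$ have real symmetric columns $\mathbf E_X$, and put*
$$\mathcal E=4n\|\mathbf E\|_2^2+\|\mathbf E\|_F^2,\qquad S=\sum_X(\widehat{\mathbf E}_X)^2 .$$
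*Then $\|S\|\le2\mathcal E$ and $\|V(\mathbf E\mathbf E^T)\|\le\mathcal E$.*

*Proof.* We first bound $S$ on a unit Slater determinant $\Psi$. Let $\gamma$ be its one-body projector on $\mathbb C^{2n}$, and put $\mathbf E'_X=\mathbf E_X\otimes\mathbf I_2$. Wick's formula gives
$$\langle\Psi,S\Psi\rangle=\sum_X(\operatorname{tr}\mathbf E'_X\gamma)^2+\sum_X\|\gamma\mathbf E'_X(1-\gamma)\|_F^2 .$$
The first sum equals $\max_{|\mathbf v|=1}\big(\operatorname{tr}\sum_Xv_X\mathbf E'_X\gamma\big)^2$, which is at most $2\|\mathbf E\|_2^2\|\gamma\|_F^2\le4n\|\mathbf E\|_2^2$. The second is at most $\frac12\sum_X\|\mathbf E'_X\|_F^2=\|\mathbf E\|_F^2$. Thus $\langle\Psi,S\Psi\rangle\le\mathcal E$.

To pass to arbitrary states, let $s_X$ be independent uniform signs and set $M=\exp\big(t\sum_Xs_X\widehat{\mathbf E}_X\big)$. This Hermitian operator maps Slater determinants to multiples of Slater determinants. As $t\to0$,
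$$\mathbb EM=I+\tfrac12t^2S+O(t^3),\qquad\mathbb EM^2=I+2t^2S+O(t^3).$$
Let $\Pi$ be a product of $j$ independent copies of $M$. Conditioning on one factor at a time gives
$$\mathbb E\|\Pi\Psi\|^2\le\big(1+2t^2\mathcal E+O(t^3)\big)^j$$
for every unit Slater determinant, with a remainder independent of $j$ and $\Psi$.

The Fock space has an orthonormal basis of $4^n$ Slater determinants. Since $\mathbb EM$ is Hermitian, Jensen's inequality yields
$$\|\mathbb EM\|^{2j}=\|\mathbb E\Pi\|^2\le\mathbb E\|\Pi\|_F^2\le4^n\big(1+2t^2\mathcal E+O(t^3)\big)^j .$$
Take $j$th roots and let $j\to\infty$. We obtain $1+t^2\|S\|\le1+2t^2\mathcal E+O(t^3)$, and hence $\|S\|\le2\mathcal E$.

Finally, $2V(\mathbf E\mathbf E^T)$ is the difference of the positive operators $S$ and $\sum_X\widehat{\mathbf E_X^2}$. The latter has norm at most $2\|\mathbf E\|_F^2\le2\mathcal E$. $\square$

To control both norms in $\mathcal E$, we select the columns by Theorem II.2 and then correct the leading singular directions of the residual. Unlike Algorithm 1, this construction uses the full tensor.

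**Theorem IV.7.** *For $n$ real orthonormal orbitals in $H^{1/2}(\mathbb R^3)$ and every $R\ge n$, there is a symmetric CPD of rank at most $R$ such that $\|\mathbf E\|_F^2\le C\kappa n/R$ and*
$$\|V(\mathbf G)-V(\mathbf G_{\rm rob})\|\le\mathcal E\le C\kappa\left(\frac nR+\frac{n^{8/3}}{R^2}\right).$$

*Proof.* Choose $C_1$ so that Theorem II.2 with $r=2k$ selects at most $C_1k$ columns. Set
$$k=\lfloor R/(2C_1)\rfloor,\qquad J=\lfloor R/(2n)\rfloor .$$
If $k=0$, then $n\le R<2C_1$ and Theorem IV.5 suffices. If $\tau_k=0$, then $k$ columns $\Phi(x)$ give an exact decomposition. Otherwise put $\lambda=\tau_k/k$. Lemma IV.4 gives
$$\lambda\le C\kappa n^{1/3}R^{-4/3}.\tag{8}$$

*Selection.* Using a finitely supported $\nu$, write $\mathbf\Sigma=\mathbf A_0\mathbf A_0^T$, where each column of $\mathbf A_0$ is a multiple of some $\Phi(x)$. The matrix $\mathbf X=(\mathbf\Sigma+\lambda\mathbf I)^{-1/2}\mathbf A_0$ satisfies $\|\mathbf X\|_2\le1$ and $\|\mathbf X\|_F^2\le k+\tau_k/\lambda=2k$. Theorem II.2 gives a diagonal $\mathbf D$ with at most $R/2$ nonzero entries such that
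$$\mathbf\Sigma-\mathbf A_0\mathbf D\mathbf A_0^T\preceq\tfrac12(\mathbf\Sigma+\lambda\mathbf I).$$
Let $\mathbf P$ project onto the span of the selected columns. If $\mathbf P\mathbf y=0$, this inequality gives $\mathbf y^T\mathbf\Sigma\mathbf y\le\lambda|\mathbf y|^2$. Hence $\|(\mathbf I-\mathbf P)\mathbf A\|_2^2\le\lambda$. A projection does not increase singular values, so also $\|(\mathbf I-\mathbf P)\mathbf A\|_F^2\le k\lambda+\tau_k=2k\lambda$.

Let $\mathbf E_0=(\mathbf I-\mathbf P)\mathbf B$. Lemma IV.2 and (8) give
$$\|\mathbf E_0\|_F^2\le9\lambda n^{2/3}(2k)^{1/3}\le C\kappa n/R.$$
Moreover, $\mathbf E_0\mathbf E_0^T=(\mathbf I-\mathbf P)\mathbf A\mathbf K\mathbf A^*(\mathbf I-\mathbf P)$. By (4), the $j$th squared singular value of $\mathbf E_0$ is at most $\lambda\mu_j\le3\lambda n^{2/3}j^{-2/3}$.

*Correction.* Add to $\mathbf P\mathbf B$ the leading $J$ terms of the singular value decomposition of $\mathbf E_0$. Each left singular vector with nonzero singular value is a symmetric $n\times n$ matrix. Its eigendecomposition expresses the corresponding term as a symmetric CPD of rank at most $n$. The total rank is at most $R/2+nJ\le R$.

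The Frobenius error does not increase. Since $J+1\ge R/(2n)$,
$$n\|\mathbf E\|_2^2\le3\lambda n^{5/3}(2n/R)^{2/3}\le C\kappa n^{8/3}/R^2 .$$
Lemma IV.6 completes the proof. $\square$

The same CPD controls the eigenvalues of an ordinary THC Hamiltonian. For any real numbers $z_X$, an electronic Hamiltonian can be written as
$$H=H_1+\tfrac12\sum_X(\widehat{\mathbf B}_X-z_X)^2,$$
where $H_1$ is a one-body operator plus a constant. A natural choice of $z$ is the coefficient vector of the smeared nuclear charge. Define $\tilde H$ by replacing $\mathbf B$ with $\tilde{\mathbf B}$ in this formula. Its two-body part is the THC operator $V(\tilde{\mathbf B}\tilde{\mathbf B}^T)$.

**Corollary IV.8.** *Use the CPD of Theorem IV.7 and fix the number of electrons. Let $E_j,\tilde E_j$ be the ordered eigenvalues of $H,\tilde H$, and let $E_*$ be the lowest eigenvalue of $H_1$. Then, for every $j$,*
$$\Big|\sqrt{E_j-E_*}-\sqrt{\tilde E_j-E_*}\Big|\le\sqrt{\mathcal E}.$$

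*Proof.* For a unit vector $\Psi$, the quantity $\langle\Psi,(H-E_*)\Psi\rangle^{1/2}$ is the norm of the vector with components $(H_1-E_*)^{1/2}\Psi$ and $(\widehat{\mathbf B}_X-z_X)\Psi/\sqrt2$. Replacing $\mathbf B$ by $\tilde{\mathbf B}$ moves this vector by at most $\sqrt{\|S\|/2}\le\sqrt{\mathcal E}$. Apply the min–max principle. $\square$

If $\kappa=O(n)$ and $0<\epsilon<1$, rank $O(n^{4/3}/\epsilon+n/\epsilon^2)$ therefore gives error at most $\epsilon n$ in every eigenvalue with $E_j-E_*=O(n)$.

### D. Comparison with the Best Decomposition

The preceding bounds concern the worst case. For bases of finite resolution, the error can also be compared with the optimum for the given tensor.

**Theorem IV.9.** *Suppose the orbitals are polynomials of degree at most $d$ in each variable on each of $m$ cubes with disjoint interiors, and vanish elsewhere. The side lengths $h_Q$ are arbitrary. Take $w=h_Q^{-2}$ on $Q$ and zero elsewhere. Then, for all $0\le k<R$,*
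$$\mathbb E\|(\mathbf I-\mathbf P)\mathbf B\|_F^2\le C(d+1)^4\Big(\frac mR\Big)^{2/3}\frac{R}{R-k}\,\delta_k^2 .$$
*The measure $\nu$ can be taken to have $m(2d+1)^3$ explicit atoms.*

*Proof.* We first show that every $f$ that is piecewise polynomial of degree at most $2d$ in each variable on these cubes, and zero elsewhere, satisfies
$$s(f):=\sum_Qh_Q^2\|f\|_{L^2(Q)}^2\le C(d+1)^4\|f\|_{\rm C}^2.\tag{9}$$
A polynomial $p$ of degree at most $2d$ on an interval of length $h$ obeys the classical Nikolskii and Markov inequalities
$$\|p\|_{L^\infty}^2\le(2d+1)^2h^{-1}\|p\|_{L^2}^2,\qquad\|p'\|_{L^2}\le Cd^2h^{-1}\|p\|_{L^2}.$$
Put $t_Q=h_Q/(12(2d+1)^2)$. By the first inequality, the points of $Q$ within $t_Q$ of its boundary carry at most half of $\|f\|^2_{L^2(Q)}$. Define
$$v=h_Q^2\,f\,\min\{1,\operatorname{dist}(\cdot,\partial Q)/t_Q\}\quad\text{on each }Q,$$
and $v=0$ elsewhere. Then $\int fv\ge s(f)/2$ and $\|\nabla v\|_{L^2}^2\le C(d+1)^4s(f)$. Now (2) gives (9).

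Let $\mathbf P_k$ project onto a leading $k$-dimensional left singular subspace of $\mathbf B$. Apply (9) to the coordinates of $(\mathbf I-\mathbf P_k)\Phi$, whose squared Coulomb norms sum to $\delta_k^2$. By (7), $\tau_k\le C(d+1)^4\delta_k^2$. Since $\|w\|_{L^{3/2}}=m^{2/3}$, Theorem IV.3 gives the bound.

Finally, the product Gauss rule with $2d+1$ nodes per direction integrates $\Phi\Phi^T/w$ exactly on each cube. $\square$

**Corollary IV.10.** *Let each orbital be a linear combination of Gaussians*
$$g(x)=\alpha^{3/4}\big(\sqrt\alpha(x-a)\big)^\beta e^{-\alpha|x-a|^2},\qquad|\beta|\le\ell,$$
*whose centers $a$ lie among $n_{\rm at}$ arbitrary points. Suppose that $\alpha\in[1/\Gamma,\Gamma]$ and that the coefficients of each orbital have $\ell^1$ norm at most $\Gamma$, where $\Gamma\ge2$. For $0<\eta\le1/2$, put $L=\log(n\,n_{\rm at}\Gamma/\eta)$.*

*For every $k\ge n_{\rm at}$, Algorithm 1 with $R=2k$, using a piecewise polynomial approximation of $\mathbf u$ in steps 1–3, gives*
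$$\big(\mathbb E\|(\mathbf I-\mathbf P)\mathbf B\|_F^2\big)^{1/2}\le C_\ell L^{7/3}\delta_k+\eta .$$
*For fixed $\ell$, the number of arithmetic operations is polynomial in the number of Gaussians, $n$, $k$, $L$ and the fiber length. There is also a symmetric CPD of rank at most $C_\ell n_{\rm at}L^4$ with Frobenius error at most $\eta$.*

*Proof.* Constants in this proof may depend on $\ell$. We use a graded mesh of the kind employed in [9].

Choose dyadic lengths $h_0\in(\frac12\Gamma^{-1/2},\Gamma^{-1/2}]$ and $h_1\asymp C\sqrt{\Gamma L}$. Start with the dyadic cubes of side $h_1$ within distance $h_1$ of an atom. Subdivide a cube of side $h>h_0$ whenever its center is within $16h$ of an atom. There are $O(L)$ levels and $O(n_{\rm at})$ subdivisions per level, so $m=O(n_{\rm at}L)$.

Consider a final cube with center $x_0$ and side $h$, and let $z$ lie in the complex polydisc of radius $h$ about $x_0$. If $h=h_0$, then $\alpha|\operatorname{Im}z|^2\le3$. Otherwise $r=|x_0-a|\ge16h$, so
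$$\operatorname{Re}\sum_i(z_i-a_i)^2\ge\tfrac34r^2,\qquad|z-a|\le\tfrac98r .$$
In both cases $|g(z)|\le C\alpha^{3/4}$. By Cauchy's estimates, the Taylor polynomial of degree $d$ in each variable approximates $g$ on the cube to within $C\alpha^{3/4}2^{-d}$.

The mesh has volume $O(n_{\rm at}h_1^3)$. Outside it, $g$ has $L^{12/5}$ norm at most $C\Gamma e^{-h_1^2/(2\Gamma)}$. For any fixed $b$, sufficiently large constants in $h_1$ and $d=O(L)$ therefore give a piecewise polynomial $\mathbf u'$ with $\|\mathbf u-\mathbf u'\|_{L^{12/5}}\le e^{-bL}$.

Let $\mathbf B'$ be the tensor of $\mathbf u'$ in a common complete auxiliary basis. We have $\|\mathbf u\|_{L^{12/5}}\le e^{CL}$, so (2) and Hölder's inequality give $\|\mathbf B-\mathbf B'\|_F\le e^{-(b-C)L}$. Both $\delta_k$ and the projection error change by at most this amount. Apply Theorem IV.9 to $\mathbf B'$ and take $b$ large.

For the last assertion, the $m(2d+1)^3$ Gauss nodes give an exact CPD of $\mathbf B'$. $\square$

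Taking $k=I_{\rm aux}\ge n_{\rm at}$ gives an asymptotic justification of the rank assumption in [1]. Whatever accuracy an auxiliary basis of that size achieves, a CPD of rank $2I_{\rm aux}$ matches it up to the factor $C_\ell L^{7/3}$ and the tolerance $\eta$.

## V. Lower Bounds from Synthetic Tensors

Fix a real function $b\in C_c^\infty(\mathbb R^3)$ with $\|b\|_{L^2}=1$. The smooth orbitals below are normalized combinations of disjoint translates of $b$. Each satisfies $\|\nabla\phi_p\|_{L^2}=\|\nabla b\|_{L^2}$, so $\kappa\le Cn$.

### A. Frobenius Error

**Proposition V.1.** *For $n\le R\le n^2/7$, there are $n$ smooth orthonormal orbitals with $\kappa\le Cn$ and $\delta_R^2\ge cn^2/R$. For these orbitals, every symmetric CPD of rank at most $R$ also satisfies*
$$\|V(\mathbf G)-V(\mathbf G_{\rm rob})\|\ge cn^2/R.$$

*Proof.* Let $J=\lceil2R/n\rceil<n/2$. Consider the $nJ$ edges $e=(p,p+j\bmod n)$ with $1\le j\le J$. Assign two translates $b_{e,+},b_{e,-}$ to each edge, with all translates well separated. For $e=(p,q)$, add $(b_{e,+}+b_{e,-})/\sqrt{4J}$ to $\phi_p$ and $(b_{e,+}-b_{e,-})/\sqrt{4J}$ to $\phi_q$. The resulting orbitals are orthonormal, and
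$$\phi_p\phi_q=(b_{e,+}^2-b_{e,-}^2)/(4J).$$

Choose smooth functions $v_e$ with disjoint compact supports and $\|\nabla v_e\|_{L^2}^2=4\pi$, equal to a fixed constant $c_1>0$ on the support of $b_{e,+}$ and zero on the other translates. The functions $\psi_e=-\Delta v_e/(4\pi)$ are Coulomb-orthonormal, and $(f|\psi_e)=\int fv_e$. The tensor for this auxiliary family contains the submatrix $c_1\mathbf I_{nJ}/(4J)$. Therefore
$$\delta_R^2\ge c(nJ-R)/J^2\ge cn^2/R .$$

For the second assertion, put $t=\sum_X(\operatorname{tr}\mathbf E_X)^2$. The expectation of (3) is $(t-\|\mathbf E\|_F^2)/2$ when exactly the spin-up orbitals are filled. It is $2t-\|\mathbf E\|_F^2$ when all orbitals are filled. The second value minus four times the first is $\|\mathbf E\|_F^2$. Hence the operator norm is at least $\|\mathbf E\|_F^2/5\ge\delta_R^2/5$. $\square$

### B. Hamiltonian Error

The second term in (1) comes from a small number of long-range potentials. Their matrices can be chosen so that representing them together requires many rank-one terms.

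**Lemma V.2.** *There are constants $c_0>0$ and $n_0$ with the following property. For $n\ge n_0$ and $1\le J\le n$, there are symmetric $n\times n$ matrices $\mathbf O_1,\dots,\mathbf O_J$ with $\|\mathbf O_j\|_2\le1$ such that any $R\le c_0nJ$ vectors $\mathbf f_r\in\mathbb R^n$ satisfy*
$$\max_j\ \min_{\mathbf X\in\operatorname{span}\{\mathbf f_r\mathbf f_r^T\}}\|\mathbf O_j-\mathbf X\|_*\ge c_0n .$$

*Proof.* Consider tuples of symmetric matrices with entries $\pm1/(4\sqrt n)$. A tuple is specified by $D=Jn(n+1)/2$ signs. A random symmetric sign matrix has norm $(2+o(1))\sqrt n$ with probability tending to one [21]. Thus, for large $n$, at least $2^{D-J}$ tuples satisfy the norm bound.

We count the tuples for which the conclusion fails. Put $\zeta=\sqrt{c_0}<1$. For such a tuple, there are $\mathbf X_j$ in a common span with $\|\mathbf O_j-\mathbf X_j\|_*<c_0n$ for all $j$. Each residual has at most $\zeta n$ eigenvalues of modulus greater than $\zeta$. Add the corresponding rank-one terms to $\mathbf X_j$. The remaining residual has squared Frobenius norm at most $\zeta c_0n\le c_0n$.

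The modified $\mathbf X_j$ are the slices of a symmetric CPD of rank at most $2\zeta nJ$. Their entries are cubic polynomials in at most $2\zeta nJ(n+J)\le8\zeta D$ variables. For $\zeta\le1/8$, Theorem II.3 bounds the number of their sign patterns by $(3e/\zeta)^{8\zeta D}$.

Each entry whose sign differs from that of $\mathbf O_j$ contributes at least $1/(16n)$ to the squared residual. There are therefore at most $16c_0n^2J\le32c_0D$ such entries. The number of failing tuples is at most
$$(3e/\zeta)^{8\zeta D}\sum_{i\le32c_0D}\binom Di2^i .$$
For a sufficiently small absolute $c_0$, this is at most $2^{D/2}<2^{D-J}$. $\square$

**Theorem V.3.** *For $n\ge n_0$ and $n\le R\le c_0n^2$, there are $n$ smooth orthonormal orbitals, each with kinetic energy at most $C$, for which the following holds. Let $\tilde{\mathbf G}$ be a THC or robust CP approximation built from any $\mathbf F\in\mathbb R^{n\times R}$. Let $H_1$ be any one-body operator plus a constant. Then*
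$$\|V(\mathbf G)-V(\tilde{\mathbf G})-H_1\|\ge c\,\frac{n^{11/3}}{R^2}\ge c'\kappa\,\frac{n^{8/3}}{R^2}.$$

*Proof.* Let $J=\lceil R/(c_0n)\rceil\le n$. Take the matrices of Lemma V.2 and put
$$\mathbf M_{j,\pm}=(\mathbf I\pm\mathbf O_j)/(2J)\succeq0.$$

*Orbitals.* Choose $2J$ cubes $Q_{j,\pm}$ of side $h=Cn^{1/3}$ whose concentric doubles are disjoint. Place $n$ disjoint translates $b_{j,\pm,i}$ in each cube, and define
$$\mathbf u(x)=\sum_{j,\pm,i}b_{j,\pm,i}(x)\,\mathbf M_{j,\pm}^{1/2}\mathbf e_i .$$
Then $\int_{Q_{j,\pm}}\mathbf u\mathbf u^T=\mathbf M_{j,\pm}$. These matrices sum to $\mathbf I$, so the orbitals are orthonormal.

By scaling, there is a compactly supported smooth $v_j$ with $\|\nabla v_j\|^2_{L^2}=4\pi$ that equals $\pm c_1h^{-1/2}$ on $Q_{j,\pm}$ and vanishes on the other cubes. It satisfies
$$\int\mathbf u\mathbf u^Tv_j=\frac{c_1}{J\sqrt h}\,\mathbf O_j.\tag{10}$$

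*A direction missed by the factors.* Apply Lemma V.2 to the columns $\mathbf f_r$ of $\mathbf F$. By duality between the nuclear and spectral norms, there are an index $j$ and a real symmetric $\mathbf Y$ with
$$\|\mathbf Y\|_2\le\tfrac12,\qquad\mathbf f_r^T\mathbf Y\mathbf f_r=0\ \text{ for all }r,\qquad\operatorname{tr}(\mathbf Y\mathbf O_j)\ge c_0n/2 .$$
Let $\mathbf y=\operatorname{vec}\mathbf Y$. Then $\mathbf W^T\mathbf y=0$, so $\mathbf y^T\tilde{\mathbf G}\mathbf y=0$ for both kinds of approximation. On the other hand, (2) and (10) give
$$\mathbf y^T\mathbf G\mathbf y=\|\mathbf u^T\mathbf Y\mathbf u\|_{\rm C}^2\ge\frac{cn^2}{J^2h}\ge c\,\frac{n^{11/3}}{R^2}.\tag{11}$$

*States.* For $s,s'\in\{\pm1\}$, let $\omega_{ss'}$ be the quasi-free state whose one-body density matrix has spin blocks $\gamma_\uparrow=\mathbf I/2+s\mathbf Y$ and $\gamma_\downarrow=\mathbf I/2+s'\mathbf Y$. These states exist because both blocks lie between $0$ and $\mathbf I$.

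By Wick's formula, the expectation of $V(\mathbf G-\tilde{\mathbf G})-H_1$ in $\omega_{ss'}$ equals
$$(\operatorname{vec}\gamma_\uparrow)^T(\mathbf G-\tilde{\mathbf G})\operatorname{vec}\gamma_\downarrow$$
plus terms that each depend on at most one of $s,s'$. Consequently,
$$\frac14\sum_{s,s'}ss'\,\omega_{ss'}\big(V(\mathbf G-\tilde{\mathbf G})-H_1\big)=\mathbf y^T\mathbf G\mathbf y .$$
The left side is at most the operator norm, so (11) finishes the proof. $\square$

Proposition V.1 and Theorem V.3 together show that (1) is sharp for $n\le R\le cn^2$. Allowing different factors in the two orbital modes changes only the constants, since the symmetric part of a rank-one matrix is a combination of two symmetric rank-one matrices.

The orbitals in Theorem V.3 are spread over order $R$ sites. This is consistent with Corollary IV.10, which together with Lemma IV.6 gives a Hamiltonian approximation of rank nearly linear in the number of Gaussian centers.

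## VI. Conclusion and Future Work

We have determined the worst-case dependence of two errors on the CP rank of the three-center Coulomb tensor. For orthonormal orbitals with bounded average kinetic energy, linear rank gives a fixed squared Frobenius error per orbital. A fixed error per orbital in the operator norm of the robust Hamiltonian is always achievable at rank $O(n^{4/3})$, and some orbitals require that rank. For piecewise polynomial and Gaussian bases, volume sampling finds a KRP that competes with the best matrix approximation of the complete tensor, even when the rank exceeds the mode dimensions.

Three limitations remain. First, the constants have not been optimized and do not certify a particular calculation. Second, the lower bounds use constructed orbitals and the norm on the whole Fock space. They do not show that ground-state energies of molecules require superlinear rank. Third, for ordinary THC we have proved the $n^{4/3}$ lower bound in operator norm and the eigenvalue estimate of Corollary IV.8, but we have not determined its exact operator-norm exponent.
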